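# The Approximation Threshold of Risk-Averse Toll Pricing with Few Tolls and Monotone Polynomial Link Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When link travel times interact and are only monotone, a toll may induce many user equilibria (UE). Risk-averse second-best toll pricing (SBTP) seeks the toll whose worst UE is best. We study the global solution of this problem for fixed demands, the total travel time objective, and a fixed number of bounded tolls whose lower bounds are zero. We first show that a single equilibrium computation, with demands and tolls slightly inflated, bounds the objective over the entire UE set. This gives an algorithm for all positive, continuous travel times that are monotone on the nonnegative orthant. The worst UE under its toll is no worse than the best UE under the best toll with $1+\epsilon$ times the demand. We then determine what is achievable at the original demand. To each finite library of monotone polynomial junction models with nonnegative rational coefficients, we associate a ratio $\rho$ that measures how far two near-equilibria of a two-link network can differ. For networks built from the library, the approximation factor $\rho+\epsilon$ is achievable in polynomial time, while every factor below $\rho$ is NP-hard with a single toll. The threshold is exactly $p+1$ when all such models of degree at most $p$ are allowed. In particular, it is 2 in the affine case.

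## 1 Introduction

In Second-Best Toll Pricing (SBTP), only some links of a network can be tolled, and motorists respond to the tolls by forming a user equilibrium (UE). Ban, Lu, Ferris and Liu [1] observed that the usual bilevel model is "risk-prone" when the UE is not unique, because it counts on the most favorable UE. They proposed a "risk-averse" model that guards against the least favorable one.

Their solution method needs an explicit description of the UE set, which they obtained for affine travel times. It then applies a direct search, on the grounds that real toll schemes have few tolled links. The method has no global guarantee. General monotone travel times were left open, as was the solution of a regularized model whose lower level consists of approximate equilibria.

In this paper we ask how well a designer with $k$ tolls can do against the worst UE, and how much non-uniqueness costs. The objective is total travel time. No symmetry of link interactions is assumed, so the UE need not minimize any convex potential.

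Our first result is an algorithm that needs no description of the UE set (Theorem 1). It solves one UE problem for each toll in a list whose length does not depend on the size of the network. Suppose that travel times are positive, continuous and monotone on the nonnegative orthant, and that the lower toll bounds are zero. Then the worst UE under the computed toll is at least as good as the risk-prone optimum for $1+\epsilon$ times the demand. Under a polynomial growth condition, and for any nonnegative toll bounds, the algorithm also comes within $1+\epsilon$ of the regularized risk-averse optimum. In that guarantee, the output is evaluated at a smaller equilibrium tolerance than the benchmark.

Our main result determines the best possible guarantee at the original demand. We consider travel times assembled from a finite library of monotone polynomial junction models with nonnegative rational coefficients, again with zero lower toll bounds. Each library has a *non-uniqueness ratio* $\rho$, which is determined by two-link networks. We prove that $\rho$ is the largest ratio of the regularized risk-averse optimum to the risk-prone optimum, in the limit of vanishing tolerance (Theorem 2). We then prove that, unless P = NP, the same number is the exact approximation threshold of SBTP for every fixed $k\ge1$ (Theorem 3).

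The threshold is $p+1$ when all such models of degree at most $p$ are allowed. For homogeneous models satisfying a positivity condition, we also find the exact condition under which $\rho=1$. It lies between monotonicity and strict monotonicity.

Earlier complexity results on SBTP mostly concern separable travel times. The problem is NP-hard with many tolls, and is tractable on parallel links with affine travel times [2, 3]. Algorithms for large general networks are heuristic or local [4, 5]. Other attitudes toward equilibrium uncertainty are modeled in [6, 7]. Cheng and Jiang [8] bound the cost of approximate equilibria for separable polynomials, a case in which $\rho=1$. Sugishita and Carvalho [9] prove that bilevel linear programming is NP-hard with one upper level variable. We know of no earlier approximation threshold for SBTP with asymmetric monotone interactions.

Several of our tools have predecessors. Comparison with a larger demand is due to Roughgarden and Tardos [10], and Lemma 1 is related to the monotone sensitivity results in [11]. Perturbing the follower so that it selects a bad response is used for weak Stackelberg games in [12]. Geometric price grids and small discounts appear in [13]. Reduction to two links follows [14], and thresholds determined by a class of cost functions appear in [15] for atomic games. Our hardness proof uses a ternary encoding and geometrically decreasing weights, as in [9].

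Section 2 states the models. Section 3 presents the algorithm, and Section 4 examines a small example. Section 5 introduces the non-uniqueness ratio, and Section 6 establishes the threshold. Section 7 concludes. Two proofs are given in the appendices.

## 2 Risk-Prone and Risk-Averse SBTP

### 2.1 VI-Based UE Model

Consider a directed network with link set $A$. Origin-destination (OD) pair $i$ has a fixed demand $d_i>0$ and a nonempty set of routes $R_i\subset\{0,1\}^A\setminus\{0\}$. The feasible link flows form the polytope
$$K=\sum_i d_i\,\mathrm{conv}\,R_i .$$
In statements about running time, $R_i$ consists of the 0–1 unit flows from the origin to the destination, so that $\mathrm{conv}\,R_i$ has the usual link-node description. Such flows may contain cycles, but no UE uses a cycle when travel times are positive.

We make the following assumption throughout.

**Assumption 1** *The travel time map $t:\mathbb R^A_+\to\mathbb R^A$ is continuous, and $(t(x)-t(x'))^T(x-x')\ge0$ for all $x,x'\ge0$. There is a known $\ell>0$ with $t_a(x)\ge\ell$ for all $a$ and $x$.*

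Some results also use a growth condition with exponent $p\ge1$:
$$t(x)\le t(\lambda x)\le\lambda^p\,t(x)\qquad\forall x\ge0,\ \lambda\ge1. \tag{1}$$
Polynomials of degree at most $p$ with nonnegative coefficients satisfy (1).

Tolls are measured in time units and are charged on a set $P\subset A$ of $k\ge1$ links. The toll vector lies in $K_y=\{y\mid y_l\le y\le y_u\}$, where $0\le y_l\le y_u$ and both bounds vanish outside $P$. The UE set is the solution set of a variational inequality (VI):
$$S(y)=\{x\in K\mid (t(x)+y)^T(x-x')\le0\ \ \forall x'\in K\}.$$
It is nonempty and compact [16, Corollary 2.2.5].

### 2.2 Design Models and Regularized UE

The objective is $f(x)=t(x)^Tx$. The risk-prone optimum is
$$\psi=\min_{y\in K_y}\ \min_{x\in S(y)}f(x).$$
It is attained, since the graph of $S$ over $K_y$ is compact. We write $\psi(\mu)$ for this optimum when all demands are multiplied by $\mu$ and $K_y$ is unchanged.

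For a tolerance $\gamma\ge0$, define
$$S^\gamma(y)=\{x\in K\mid (t(x)+y)^T(x-x')\le\gamma\,t(x)^T(x+x')\ \ \forall x'\in K\},$$
$$\Phi^\gamma(y)=\max_{x\in S^\gamma(y)}f(x),\qquad \varphi(\gamma)=\inf_{y\in K_y}\Phi^\gamma(y).$$
The set $S^\gamma(y)$ contains every equilibrium of motorists who misjudge link travel times by relative errors of at most $\gamma$. It is a version of the regularized lower level of [1], with a relative tolerance in place of an absolute one. The risk-averse optimum is $\varphi(0)$, and
$$0<\psi\le\varphi(0)\le\varphi(\gamma).$$

## 3 Solution Approach for Monotone UEs

### 3.1 Bounding the Worst Case by Inflation

For $\lambda\ge1$, let $f_\lambda(z)=t(\lambda z)^Tz$ and
$$S^\gamma_\lambda(y)=\{z\in K\mid (t(\lambda z)+\lambda y)^T(z-x)\le\gamma\,t(\lambda z)^T(z+x)\ \ \forall x\in K\}.$$
Thus $z\in S^0_\lambda(y)$ means that $\lambda z$ is a UE after demands and tolls are both multiplied by $\lambda$. Also $S_1^\gamma=S^\gamma$ and $f_1=f$.

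**Lemma 1** *Let $1\le\lambda<\mu$, $z\in S^\gamma_\lambda(y)$ and $z'\in S^\gamma_\mu(y)$. If $\kappa=\gamma(\mu+\lambda)/(\mu-\lambda)<1$, then*
$$f_\lambda(z)\le\frac{1+\kappa}{1-\kappa}\,f_\mu(z').$$

**Proof.** Put $c=t(\lambda z)$ and $c'=t(\mu z')$. Test the inequality for $z$ at $z'$ and multiply it by $\mu$. Test the inequality for $z'$ at $z$ and multiply it by $\lambda$. The tolls cancel in the sum, leaving
$$\mu c^Tz+\lambda c'^Tz'-X\le\gamma\,(\mu c^Tz+\lambda c'^Tz'+X),$$
where $X=\mu c^Tz'+\lambda c'^Tz$. Monotonicity at the points $\lambda z$ and $\mu z'$ gives $X\le\lambda c^Tz+\mu c'^Tz'$. Hence
$$(\mu-\lambda)(c^Tz-c'^Tz')\le\gamma(\mu+\lambda)(c^Tz+c'^Tz'),$$
which rearranges to the claim. □

For $\gamma=0$, the lemma says that inflating demands and tolls together never reduces the average travel time, whichever equilibria are realized. Any one UE of the inflated problem therefore bounds all UEs of the original problem.

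### 3.2 A Finite List of Tolls

Two routes differ in toll by $v^Ty$ for some $v\in V=\{-1,0,1\}^P$. We approximate all these differences at once. Fix an integer $M\ge2$, put $\delta=1/M$, and let $L$ be the least positive integer with $2^L\ell\ge\|y_u\|_1$.

**Lemma 2** *There is a list $Y\subset K_y$ of at most $(5\cdot3^kML)^k$ tolls, depending only on $K_y$, $\ell$ and $M$, such that each $y^*\in K_y$ has some $y\in Y$ with*
$$|v^T(y-y^*)|\le\delta\max\{|v^Ty^*|,\ell\}\qquad\forall v\in V. \tag{2}$$

**Proof.** Let
$$\Gamma=\{m2^j\ell/M\mid m,j\in\mathbb Z,\ |m|\le2M,\ 0\le j<L\}.$$
Every $s$ with $|s|\le2^L\ell$ lies in an interval with endpoints in $\Gamma$ and length at most $\delta\max\{|s|,\ell\}$. To see this, use $j=0$ if $|s|\le2\ell$, and otherwise use the $j$ with $2^j\ell<|s|\le2^{j+1}\ell$.

Consider the equations $v^Ty=g$ with $v\in V$ and $g\in\Gamma$, together with the $2k$ equations that put one toll at a bound. There are at most $3^k(4M+1)L+2k\le5\cdot3^kML$ of them. Let $Y$ consist of the points of $K_y$ determined by $k$ linearly independent equations of this family.

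Given $y^*$, choose an interval $I_v$ as above around each $v^Ty^*$. The polytope $\{y\in K_y\mid v^Ty\in I_v\ \forall v\in V\}$ contains $y^*$. Any vertex of it belongs to $Y$ and satisfies (2). □

The algorithm computes flows $z\in K$ that meet the stopping criterion
$$(t(\lambda z)+\lambda y)^T(z-x)\le\gamma f_\lambda(z)\qquad\forall x\in K. \tag{3}$$
Such flows exist and belong to $S^\gamma_\lambda(y)$. The next lemma controls the effect of rounding, even when toll payments are far larger than travel times.

**Lemma 3** *Let $1\le\lambda\le2$. If (2) and (3) hold, then $z\in S_\lambda^{2\gamma+2\delta}(y^*)$.*

**Proof.** Put $c=t(\lambda z)/\lambda$, whose entries are at least $\ell/2$. Fix $x\in K$, and let $h$ and $h'$ be route flows that generate $z$ and $x$. For $r\in R_i$, let
$$g_r=(c+y)^Tr-\min_{r'\in R_i}(c+y)^Tr'.$$
By (3), $\sum_i\sum_{r\in R_i}h_rg_r\le\gamma c^Tz$.

For $r,r'\in R_i$, write
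$$T=c^Tr,\quad T'=c^Tr',\quad s=y^T(r-r'),\quad s^*=y^{*T}(r-r').$$
Then $T-T'+s\le g_r$ and $T+T'\ge\ell$. We claim that
$$T-T'+s^*\le2g_r+2\delta(T+T'). \tag{4}$$
This is immediate if $s^*\le-T$. Otherwise we have
$$\max\{|s^*|,\ell\}\le2(T+T'+g_r).$$
Indeed, this is clear when $-T<s^*\le\ell$. When $s^*>\ell$, (2) gives $s^*\le2s\le2(T'+g_r)$. Applying (2) again,
$$T-T'+s^*\le g_r+2\delta(T+T'+g_r),$$
and (4) follows from $\delta\le1/2$.

Multiply (4) by $h_rh'_{r'}/d_i$ and sum over $i$, $r$ and $r'$. The result is
$$(c+y^*)^T(z-x)\le2\gamma c^Tz+2\delta c^T(z+x).$$
Multiplication by $\lambda$ proves the lemma. □

### 3.3 The Algorithm and Its Guarantees

**Algorithm INFLATE$(\lambda,\gamma,M)$**

*Step 1.* Construct the list $Y$ of Lemma 2.

*Step 2.* For each $y\in Y$, find any $z(y)\in K$ satisfying (3). Set $U(y)=f_\lambda(z(y))$.

*Step 3.* Return a minimizer $\hat y$ of $U$ over $Y$.

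**Theorem 1** *Let Assumption 1 hold and let $0<\epsilon\le1$.*

*(a) Suppose $y_l=0$. With $\lambda=1+\epsilon/2$, $\gamma=\epsilon^2/100$ and $M=\lceil100/\epsilon^2\rceil$,*
$$\Phi^\gamma(\hat y)\le\psi(1+\epsilon).$$

*(b) Suppose (1) holds. With $\lambda=1+\epsilon/(8p)$, $\gamma=\epsilon^2/(100p)$ and $M=\lceil8/\epsilon\rceil$,*
$$\Phi^\gamma(\hat y)\le(1+\epsilon)\,\varphi(\epsilon).$$

*(c) The algorithm solves at most $(5\cdot3^kML)^k$ approximate UE problems. Suppose that $k$ is fixed, the data are rational, and $t$ is polynomial of fixed degree. Then its running time in (a) and (b) is polynomial in the input length and $1/\epsilon$.*

**Proof.** (a) Apply Lemma 1 with scales $1$ and $\lambda$. Here $\kappa\le\epsilon/20$, so
$$\Phi^\gamma(\hat y)\le(1+2\epsilon/19)\,U(\hat y).$$
Let $\mu=1+\epsilon$, and let $(\bar y,\bar x)$ attain $\psi(\mu)$. Put $y^*=\bar y/\mu$, which lies in $K_y$ because $y_l=0$. Then $\bar x/\mu\in S^0_\mu(y^*)$ and $f_\mu(\bar x/\mu)=\psi(\mu)/\mu$.

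Choose $y\in Y$ satisfying (2). By Lemma 3, $z(y)\in S_\lambda^{\epsilon^2/25}(y^*)$. Lemma 1 with scales $\lambda$ and $\mu$ now has $\kappa\le7\epsilon/25$, and gives
$$U(\hat y)\le U(y)\le(1+7\epsilon/9)\,\psi(\mu)/\mu.$$
Finally, $(1+2\epsilon/19)(1+7\epsilon/9)\le1+\epsilon=\mu$.

(b) Lemma 1 with scales $1$ and $\lambda$ has $\kappa\le\epsilon/4$. Hence $\Phi^\gamma(\hat y)\le(1+2\epsilon/3)U(\hat y)$.

Fix $y^*\in K_y$, choose $y\in Y$ satisfying (2), and put $z=z(y)$. By Lemma 3, $z\in S^{\gamma'}_\lambda(y^*)$ with $\gamma'=0.27\epsilon$. Divide the defining inequality by $\lambda$ and use (1) to obtain
$$\frac{1-\gamma'}{\lambda}\,t(z)^Tz+y^{*T}z\le(1+\gamma')\lambda^{p-1}t(z)^Tx+y^{*T}x\qquad\forall x\in K.$$
We have $\lambda^p\le\exp(\epsilon/8)\le1+\epsilon/7$. The coefficient on the left is therefore at least $1-\epsilon$, and that on the right is at most $1+\epsilon$. So $z\in S^\epsilon(y^*)$, and
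$$U(\hat y)\le U(y)\le\lambda^pf(z)\le(1+\epsilon/7)\,\Phi^\epsilon(y^*).$$
Use $(1+2\epsilon/3)(1+\epsilon/7)\le1+\epsilon$ and take the infimum over $y^*$.

(c) The count comes from Lemma 2. For the running time we use the following case of [17, Theorem 1.5]. Let $F$ be a monotone Lipschitz map on a rational polytope, computable in polynomial time. Then one can find a feasible $v$ with $F(v)^T(v-v')\le\nu$ for all feasible $v'$. The time required is polynomial in the input length, in $\log(1/\nu)$, and in the logarithms of the Lipschitz constant and of a bound on $\|F\|$.

Apply this to the polytope of OD-specific link flows, within its affine hull, with $\nu=\gamma\ell\sum_id_i$. Since $f_\lambda\ge\ell\sum_id_i$ on $K$, the resulting flow satisfies (3). □

## 4 An Illustrative Example

Let $p\ge1$ be an integer. For $u\in\mathbb R^2_+$, write $|u|=u_1+u_2$ and define
$$\tau^{(p)}(u)=\big(\,|u|^p+p\,u_2|u|^{p-1},\ \ p\,u_2|u|^{p-1}\big)^T. \tag{5}$$
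This map is monotone, because its Jacobian $J$ satisfies
$$h^TJh=\big(p|u|^{p-1}+p(p-1)u_2|u|^{p-2}\big)(h_1+h_2)^2\ge0.$$

Take two parallel links with unit demand and travel times $t(x)=\tau^{(p)}(x)+(\beta,1+\beta)^T$, where $\beta>0$. Charge a toll $y\in[0,1]$ on link 1. On $K$, both links have travel time $1+\beta+px_2$. Every feasible flow is a UE when $y=0$, and all motorists take link 2 when $y>0$. Therefore
$$\psi=1+\beta,\qquad\varphi(0)=p+1+\beta.$$

In the inflated problem, $t_1(\lambda z)-t_2(\lambda z)=\lambda^p-1>0$. Its only equilibrium is $z=(0,1)$, which is the worst UE of the original problem. The bound $f_\lambda(z)=p\lambda^p+1+\beta$ of Lemma 1 becomes exact as $\lambda\downarrow1$.

The same calculation shows that $\psi(1+\epsilon)\to p+1+\beta$ as $\epsilon\downarrow0$. An arbitrarily small increase in demand thus raises the risk-prone optimum by a factor close to $p+1$ when $\beta$ is small. We next show that this kind of instability determines how well SBTP can be approximated.

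## 5 The Non-Uniqueness Ratio

### 5.1 Junction Libraries

A *junction model* is a monotone map $\tau:\mathbb R^m_+\to\mathbb R^m_+$, for some $m$, whose components are polynomials with nonnegative rational coefficients. A *library* $\mathcal J$ is a set of junction models of degree at most $p$ that contains the scalar models $u\mapsto1$ and $u\mapsto u$. We say that $t$ is *built from* $\mathcal J$ if $t(0)>0$ and $t$ is a finite sum
$$t(x)=\sum_j w_j\,B_j^T\,\tau_j(B_jx),\qquad \tau_j\in\mathcal J,\quad w_j\ge0,\quad B_j\ge0. \tag{6}$$
The matrix $B_j$ converts link flows into loads on junction $j$, for instance through turning proportions and capacities. Delays are returned to the links in the same proportions, and the constant model supplies the free flow times. Every such $t$ satisfies Assumption 1 and (1). Data are rational in statements about computation.

For a map $\tau$ and points $u,u'\ge0$, put
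$$q(\tau;u,u')=\big(\tau(u)^Tu,\ \tau(u)^Tu',\ \tau(u')^Tu,\ \tau(u')^Tu'\big).$$
Let $\mathcal C\subset\mathbb R^4_+$ be the closed convex cone generated by these vectors for $\tau\in\mathcal J$. By (6), $q(t;x,x')\in\mathcal C$ whenever $t$ is built from $\mathcal J$. Monotonicity gives
$$\Delta(q):=q_1-q_2-q_3+q_4\ge0\qquad\forall q\in\mathcal C.$$

**Definition 1** The *non-uniqueness ratio* of $\mathcal J$ is
$$\rho=\rho(\mathcal J)=\max\{r\mid(1,1,r,r)\in\mathcal C\}.$$

To interpret this, consider two parallel links with unit demand, and the flows $e^1=(1,0)$ and $e^2=(0,1)$. The equation $q(t;e^1,e^2)=(1,1,r,r)$ says that both flows are untolled UEs, with total travel times $1$ and $r$. The closure in the definition of $\mathcal C$ admits limits of near-equilibria as well.

The constant model gives $(0,1,0,1)\in\mathcal C$. Adding $q_3-q_4$ times this vector to $q$ shows that
$$q\in\mathcal C,\quad \Delta(q)=0,\quad q_4\le q_3\quad\Longrightarrow\quad(q_1,q_1,q_3,q_3)\in\mathcal C. \tag{7}$$

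We call $\mathcal J$ *homogeneous* if each $\tau\in\mathcal J$ is homogeneous, of its own degree, and satisfies $\tau(u)^Tu>0$ for all nonzero $u\ge0$.

**Lemma 4** *(a) For all $q\in\mathcal C$ and $\lambda>1$,*
$$(\lambda-1)(q_3-q_1)-\Delta(q)\le\lambda(\lambda^p-1)\,q_1. \tag{8}$$
*Consequently $\rho$ is well defined and $1\le\rho\le p+1$.*

*(b) If every model in $\mathcal J$ is a gradient map, then $\rho=1$.*

*(c) If $\mathcal J$ is finite and homogeneous, then no closure is needed in the definition of $\mathcal C$, and*
$$\rho=\max\left\{\frac{\tau(u')^Tu}{\tau(u)^Tu}\ \middle|\ \tau\in\mathcal J,\ \ u,u'\ge0,\ \ u\ne0,\ \ (\tau(u')-\tau(u))^T(u'-u)=0\right\}.$$

**Proof.** (a) It suffices to check (8) on a generator. There the left side equals $(\tau(u')-\tau(u))^T(\lambda u-u')$. By monotonicity at $u'$ and $\lambda u$, this is at most $(\tau(\lambda u)-\tau(u))^T(\lambda u-u')$. Since $0\le\tau(\lambda u)-\tau(u)\le(\lambda^p-1)\tau(u)$ and $u'\ge0$, (8) follows.

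Now put $q=(1,1,r,r)$, divide by $\lambda-1$, and let $\lambda\downarrow1$. This gives $r\le p+1$. The cone is closed and contains $(1,1,1,1)$, so the maximum exists and is at least 1.

(b) Let $\tau=\nabla W$, where $W$ is convex. The gradient inequalities at $u'$ and at $u$ give
$$(\tau(u')-\tau(u))^T(\lambda u-u')\le W(\lambda u)-W(u)-(\lambda-1)\tau(u)^Tu\le(\lambda-1)(\lambda^p-1)\,\tau(u)^Tu.$$
With this sharper right side in (8), the argument in (a) yields $r\le1$.

(c) The generators with $\|(u,u')\|=1$ form a compact set on which $q_1+q_4>0$. The convex cone they generate is therefore closed, and by homogeneity it equals $\mathcal C$.

Write $(1,1,\rho,\rho)$ as a positive combination of generators. Each of them has $\Delta=0$, and those with $u=0$ have $q_1=q_3=0$. Hence one of them has $u\neq0$ and $q_3/q_1\ge\rho$.

Conversely, take a generator with $\Delta=0$ and $q_3>q_1>0$, and let $n$ be the degree of its model. Then $n\ge1$. By monotonicity at $\lambda u$ and $u'$, the function $\lambda^{n+1}q_1-\lambda^nq_2-\lambda q_3+q_4$ is nonnegative for $\lambda>0$. It vanishes at $\lambda=1$, so its derivative does too. This gives
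$$q_3-q_1=n(q_1-q_2)=n(q_3-q_4).$$
Thus $q_4<q_3$, and (7) shows that $q_3/q_1\le\rho$. □

For example, let $s\in[0,1]$ be rational, and add the model
$$\tau(u)=\big(u_1+(1+s)u_2,\ (1-s)u_1+u_2\big)^T$$
to the two scalar models. Part (c) gives $\rho=1+s$.

The next lemma realizes the ratio to any precision. Its proof is in Appendix A.

**Lemma 5** *Let $1\le r\le\rho$ and $\nu>0$. There is a two-link map $\tilde t$ built from $\mathcal J$ such that $q=q(\tilde t;e^1,e^2)$ satisfies*
$$\|q-(1,1,r,r)\|_\infty<\nu,\qquad q_1<q_2. \tag{9}$$
*For a fixed finite library and fixed rational $r$, such a map can be computed in time polynomial in the encoding length of a rational $\nu$.*

### 5.2 The Gap Between Risk-Averse and Risk-Prone Designs

Let $\Pi(\gamma)$ be the supremum of $\varphi(\gamma)/\psi$ over all instances with $y_l=0$ and travel times built from $\mathcal J$. The network, the demands and the number of tolls are unrestricted.

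**Theorem 2** *For every library, $\lim_{\gamma\downarrow0}\Pi(\gamma)=\rho$. In particular, $\varphi(0)\le\rho\,\psi$ for every such instance.*

**Proof.** Let $\xi=\sqrt\gamma\in(0,1/6]$. Take any instance, and let $(y,x)$ attain $\psi$. The discounted toll $y'=y/(1+\xi)$ is feasible. Let $x'$ attain $\Phi^\gamma(y')$, and put $q=q(t;x,x')/\psi$. Then $q\in\mathcal C$, $q_1=1$, and $\varphi(\gamma)/\psi\le q_4$.

Test the inequality for $x'$ at $x$, multiply it by $1+\xi$, and add the UE inequality for $x$ tested at $x'$. The tolls cancel, and we obtain
$$\xi(q_4-q_3)+\Delta(q)\le2\xi^2(q_3+q_4).$$
Since $\Delta(q)\ge0$, it follows in turn that
$$q_4\le\frac{1+2\xi}{1-2\xi}\,q_3\le2q_3,\qquad \Delta(q)\le(\xi+6\xi^2)\,q_3\le2\xi q_3. \tag{10}$$
Inequality (8) with $\lambda=2$ now gives $(1-2\xi)q_3\le2^{p+1}$. Also $q_2\le1+q_4$. Hence $q$ is bounded by a constant depending only on $p$.

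Consider any sequence of instances and tolerances with $\gamma\downarrow0$. By (10), each limit point $\bar q$ of the associated vectors satisfies $\bar q_1=1$, $\Delta(\bar q)=0$ and $\bar q_4\le\bar q_3$. It lies in $\mathcal C$, so (7) gives $\bar q_4\le\bar q_3\le\rho$. Therefore $\limsup_{\gamma\downarrow0}\Pi(\gamma)\le\rho$.

For the lower bound, fix $\gamma>0$. Use the map of Lemma 5 with $r=\rho$ on two parallel links, with unit demand and $K_y=\{0\}$. Since $q_1<q_2$, the flow $e^1$ is a UE, so $\psi\le1+\nu$. For small $\nu$ we have $q_4-q_3<2\nu\le\gamma q_4$, so $e^2\in S^\gamma(0)$ and $\varphi(\gamma)\ge\rho-\nu$. Letting $\nu\downarrow0$ gives $\Pi(\gamma)\ge\rho$.

The last assertion follows from $\varphi(0)\le\varphi(\gamma)$. □

## 6 The Approximation Threshold

We can now state the main result.

**Theorem 3** *Fix a library $\mathcal J$ and an integer $k\ge1$. Consider instances with at most $k$ tolled links, $y_l=0$, and travel times built from $\mathcal J$.*

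*(a) For every $\epsilon>0$, a polynomial-time algorithm finds $\hat y\in K_y$ with*
$$\max_{x\in S(\hat y)}f(x)\le(\rho+\epsilon)\,\psi.$$

*(b) Suppose that $\mathcal J$ is finite and $1\le\rho'<\rho$. Unless P = NP, no polynomial-time algorithm always finds $y\in K_y$ with*
$$\min_{x\in S(y)}f(x)\le\rho'\,\varphi(0).$$
*This holds even with one tolled link, and even when every toll induces a unique UE.*

**Proof.** (a) By Theorem 2, there is a rational $\epsilon'\in(0,1]$ with $(1+\epsilon')\Pi(\epsilon')\le\rho+\epsilon$. It depends only on $\mathcal J$ and $\epsilon$. Theorem 1(b) and (c), applied with $\epsilon'$, give in polynomial time a toll with
$$\Phi^0(\hat y)\le(1+\epsilon')\varphi(\epsilon')\le(\rho+\epsilon)\psi.$$

(b) See Appendix B. □

Part (a) compares the worst outcome of the algorithm with the best possible outcome. Part (b) makes the opposite comparison. The threshold is therefore the same for risk-prone designers, risk-averse designers, and the risk-neutral designers of [7]. Uniqueness of the UE in a particular instance does not help, because that instance may be extremely close to one with many equilibria.

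**Corollary 1** *Fix $k,p\ge1$ and let $y_l=0$. Consider all travel times that are monotone on $\mathbb R^A_+$, positive at zero, and polynomial of degree at most $p$ with nonnegative rational coefficients. Then $\varphi(0)\le(p+1)\psi$, and this constant is best possible. Every approximation factor above $p+1$ is achievable in polynomial time. No factor below $p+1$ is achievable unless P = NP.*

**Proof.** Apply Lemma 4(a) and Theorems 2 and 3(a) to the library of all models of degree at most $p$. Section 4 shows that the constant is best possible.

For the model (5), $q(\tau^{(p)};e^1,e^2)=(1,0,p+1,p)$. By (7), this model and the two scalar models form a finite library with $\rho=p+1$. Theorem 3(b) applies to it. □

For the affine setting of [1], where the interaction matrix is nonnegative and positive semidefinite, the threshold is thus 2. The next result identifies the homogeneous libraries for which nothing is lost.

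**Corollary 2** *For a finite homogeneous library $\mathcal J$, statements (i) and (ii) are equivalent. If P ≠ NP, they are also equivalent to (iii).*

*(i) For all $\tau\in\mathcal J$ and $u,u'\ge0$,*
$$(\tau(u')-\tau(u))^T(u'-u)=0\quad\Longrightarrow\quad(\tau(u')-\tau(u))^Tu=0.$$

*(ii) Every instance built from $\mathcal J$ with $y_l=0$ has $\varphi(0)=\psi$.*

*(iii) For every fixed $k$ and $\epsilon>0$, these instances admit a polynomial-time $(1+\epsilon)$-approximation.*

**Proof.** We show that each statement is equivalent to $\rho=1$. By Lemma 4(c), $\rho=1$ exactly when the premise of (i) implies $(\tau(u')-\tau(u))^Tu\le0$. Under that premise, exchanging $u$ and $u'$ changes the sign of this expression. So the inequality is equivalent to the equality in (i).

If $\rho=1$, Theorem 2 gives (ii). If $\rho>1$, Lemma 4(c) allows us to write $(1,1,\rho,\rho)=\sum_jw_j\,q(\tau_j;u_j,u'_j)$. Form the two-link map (6) with $B_j=[u_j\ \ u_j']$, and add 1 to both travel times. With unit demand and $K_y=\{0\}$, both $e^1$ and $e^2$ are UEs, with objective values $2$ and $\rho+1$. Thus (ii) fails.

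The equivalence with (iii) is Theorem 3. □

Condition (i) holds for all strictly monotone models, and it fails for the monotone model (5). It also holds for the singular asymmetric matrix in the three-link example of [1, Section 4]. That matrix annihilates the kernel of its symmetric part, which is spanned by $(0,1,-1)$. The gap between the two designs in that example therefore comes from the unequal link weights in its objective.

## 7 Conclusion

We studied SBTP for total travel time under monotone, possibly asymmetric link interactions. Inflating demands and tolls bounds the worst UE without describing the UE set, and this leads to an algorithm with global guarantees. For finite polynomial junction libraries and zero lower toll bounds, one number gives both the limiting cost of risk aversion and the approximation threshold for a fixed number of tolls.

Several questions remain.

(a) The list $Y$ grows quickly with $k$. An adaptive search would be needed to make the method practical beyond very few tolls.

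(b) Theorem 1(b) uses different tolerances for the output and the benchmark. We do not know how close they can be made.

(c) Our results concern optimal values and near-optimal tolls. They do not address when the risk-averse infimum is attained, and they do not cover general upper level objectives.

## Appendices

### A Proof of Lemma 5

By convexity, $(1,1,r,r)\in\mathcal C$. Hence $\mathcal C$ also contains $(1,\,1+\nu/2,\,r,\,r+\nu/2)$, which satisfies the strict inequalities (9). By the definition of $\mathcal C$ and Carathéodory's theorem, (9) then holds for some vector $\sum_{j=1}^4w_j\,q(\tau_j;u_j,u'_j)$ with $w_j\ge0$.

Put $B_j=[u_j\ \ u'_j]$ and
$$\tilde t(x)=w_0(1,1)^T+\sum_{j=1}^4w_jB_j^T\tau_j(B_jx).$$
Then
$$q(\tilde t;e^1,e^2)=w_0(1,1,1,1)+\sum_{j=1}^4w_j\,q(\tau_j;u_j,u'_j).$$
By continuity, (9) can be satisfied with $w_0,\dots,w_4$ and all entries of $u_j,u'_j$ strictly positive. This proves existence.

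For a fixed finite library, there are finitely many choices of $\tau_1,\dots,\tau_4$. For each choice, (9) and positivity form a system of strict polynomial inequalities in a fixed number of variables. Its solution set is open, so if nonempty it contains a full-dimensional cell of a cylindrical algebraic decomposition. In a fixed number of variables, this decomposition is computable in polynomial time, with a rational sample point in each full-dimensional cell [18]. Testing these points finds $\tilde t$. □

### B Proof of Theorem 3(b)

We reduce from satisfiability. One toll will drive a circuit whose travel times are negligible. The output of the circuit will select between the two near-equilibria of Lemma 5.

Fix rational numbers $r\in(\rho',\rho)$ and $\sigma\in(0,1)$ with
$$r-\sigma>\rho'(1+2\sigma). \tag{11}$$

**The circuit.** Write $[v]=\min\{1,\max\{0,v\}\}$. Take a formula in conjunctive normal form with $n$ variables and $c$ clauses. For an input $s\in[0,1]$, put $s_1=s$ and define
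$$b_i=[3s_i-1],\qquad s_{i+1}=[3s_i-2b_i],\qquad i=1,\dots,n.$$
Represent the positive and negative literals of variable $i$ by the gates $[2b_i-1]$ and $[1-2b_i]$. Represent each clause by the gate $[\text{sum of its literal gates}]$. Let
$$F(s)=[\text{sum of the clause gates}-c+1],$$
and end the circuit with the gate $[3F(s)-1]$.

If $F(s)>0$, every clause has a positive literal gate. Opposite literal gates are never both positive, so the formula is satisfiable. Conversely, let $\bar b\in\{0,1\}^n$ be a satisfying assignment. Then $s=\sum_i2\bar b_i3^{-i}$ gives $b_i=\bar b_i$ for all $i$, and $F(s)=1$.

Number the gates $G_0=s,G_1,\dots,G_m$ in order, so that $G_{m-1}=F(s)$. For $j\ge1$ we have $G_j=[H_j(G)]$, where
$$H_j(z)=\omega_j+\sum_{i<j}\omega_{ji}z_i$$
has integer coefficients. Set $H_0=1$. Let $Q=\max_j\big(|\omega_j|+\sum_i|\omega_{ji}|\big)$, which is at least 4.

**The network.** For each $j=0,\dots,m$, take a separate OD pair with unit demand and two parallel links. Denote their flows by $z_j$ and $\bar z_j$, and let $x$ collect all link flows.

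Let $a_j\ge0$ be the vector with the following nonzero entries: $1$ at $z_j$; $\omega_{ji}$ at $\bar z_i$ if $\omega_{ji}>0$; and $-\omega_{ji}$ at $z_i$ if $\omega_{ji}<0$. Put $\beta_j=\omega_j+\sum_i\max\{\omega_{ji},0\}$. Then $|\beta_j|\le Q$, and on $K$ we have
$$a_j^Tx-\beta_j=z_j-H_j(z),\qquad|z_j-H_j(z)|\le2Q.$$

Choose
$$\zeta=\frac{\sigma}{4(m+1)^2Q^2(Q+1)^m},\qquad E=2(m+1)Q^2\zeta,$$
and define
$$t^0(x)=E\,\mathbf 1+\sum_{j=0}^m\zeta^{j+1}(a_j^Tx-\beta_j)\,a_j.$$
The entries of $a_j$ are at most $Q$, so $t^0(0)\ge(E/2)\mathbf 1$. Hence $t^0$ is built from the two scalar models. On $K$ we have $0<t^0(x)\le2E\,\mathbf 1$, and therefore
$$0<t^0(x)^Tx\le2(m+1)E\le\sigma. \tag{12}$$

Compute $\tilde t$ from Lemma 5 with $\nu=\zeta^{m+2}$. Obtain $t$ from $t^0$ by adding $\tilde t(z_m,\bar z_m)$ on the last pair of links. Charge a toll $y\in[0,\zeta]$ on the link carrying $z_0$, and put $s=1-y/\zeta$. The instance is built from $\mathcal J$ and is constructed in polynomial time.

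Each toll induces a unique UE. Indeed,
$$(t(x)-t(x'))^T(x-x')\ge\sum_j\zeta^{j+1}\big(a_j^T(x-x')\big)^2.$$
For $x,x'\in K$, the right side vanishes only if $z_j=z'_j$ successively for $j=0,\dots,m$. Thus $t$ is strictly monotone on $K$.

**The equilibrium.** On $K$, the difference of $t^0$ between the two links of pair $j$ is
$$\zeta^{j+1}(z_j-H_j(z))-\sum_{l>j}\zeta^{l+1}\omega_{lj}(z_l-H_l(z)).$$
The second term has absolute value at most $\zeta^{j+1}E$, and it is absent for $j=m$.

The last pair has the additional difference $\tilde t_1-\tilde t_2$. By monotonicity of $\tilde t$, this is nondecreasing in $z_m$ on the segment $z_m+\bar z_m=1$. Its endpoint values are $q_3-q_4$ and $q_1-q_2$. By (9), its absolute value is less than $2\nu\le\zeta^{m+1}E$.

The UE conditions therefore give
$$z_0=[s+\xi_0],\qquad z_j=[H_j(z)+\xi_j]\quad(1\le j\le m),$$
for some numbers with $|\xi_j|\le E$. By induction, $|z_j-G_j|\le(Q+1)^jE$. In particular, $H_m(z)+\xi_m$ differs from $3F(s)-1$ by at most $(Q+1)^mE<1$. Together with (9) and (12), this shows that
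$$F(s)=1\ \Longrightarrow\ z_m=1\ \text{ and }\ f(x)\le1+2\sigma,$$
$$F(s)=0\ \Longrightarrow\ z_m=0\ \text{ and }\ f(x)\ge r-\sigma.$$

If the formula is satisfiable, then $\varphi(0)\le1+2\sigma$. By (11), any toll with the guarantee in Theorem 3(b) must then have $F(s)>0$. If the formula is unsatisfiable, $F$ vanishes identically. Evaluating $F$ at the returned toll thus decides satisfiability in polynomial time. □

**Remark.** The hypothesis $y_l=0$ cannot be removed from Theorem 3(a). In the construction above, replace $\tilde t$ by the constant $(0,1)^T$, and add a second toll, fixed at 1, on the link carrying $z_m$. These two additions cancel in the route choice. Now $F(s)=1$ gives $f\le\sigma$, while $F(s)=0$ gives $f\ge1$. Since $\sigma$ is arbitrary, no constant approximation factor is achievable unless P = NP. This holds even for the library of the two scalar models, which has $\rho=1$.
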